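\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The Iteration Complexity of Parallel Zeroth-Order\\ Quadratic Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order Newton-type methods spend many function evaluations per iteration in order to need few iterations. This paper determines how far that exchange can go. Consider quadratics on $\R^n$ whose $i$th Hessian eigenvalue lies in a known interval $[\mu,\lambda_i]$, with $\lambda_1\ge\dots\ge\lambda_n\ge2\mu$, and allow $w\ge n$ exact function values per iteration. Up to factors polylogarithmic in $n$ and $\lambda_1/\mu$, the number of iterations needed to halve the optimality gap is
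\[
\min_{\Lambda\ge\mu}\Big\{\sqrt{\Lambda/\mu}+\frac1w\,\#\{i:\lambda_i>\Lambda\}\sum_{i}\min\{1,\lambda_i/\Lambda\}^2\Big\}.
\]
The lower bound covers all randomized methods. The upper bound is attained by a new method built on a two-sided Hessian sketch, and it extends to functions with globally stable Hessians. For example, with $n$ values per iteration, $s\le\sqrt n$ large eigenvalues above a well-conditioned bulk cost about $s^{1/5}$ iterations, whereas a method that receives one exact gradient per iteration needs order $s$.
\end{abstract}

\noindent\textbf{Keywords:} zeroth-order optimization, sketching, Newton-type methods, parallel complexity, lower bounds.

\section{Introduction}

In black-box attacks, parameter tuning and simulation-based design, only values of the objective are available. Many values can often be computed at once, so the running time depends on the number of sequential iterations. Gradient-estimating methods \cite{NS} inherit the sensitivity of first-order methods to ill-conditioning. It is therefore natural to spend part of each batch on curvature.

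Ye \emph{et al.}~\cite{Ye} do so in the ZOHA-PW method, which finds $s$ leading Hessian eigenvectors by power iteration at a cost of order $ns$ queries. Berglund, Khirirat and Wang \cite{BKW} instead measure an $m\times m$ sketch of the Hessian and take the randomized subspace Newton step of \cite{RSN}. On quadratics, their ZO-RSN method halves the gap in $O(n/m)$ iterations regardless of conditioning, provided that the sketch is drawn from the Hessian's eigenvectors. They compare the two methods by iteration count, with parallel queries in mind. This leaves open what iteration count is possible when all curvature information must be paid for.

Existing bounds do not answer this question. Yue \emph{et al.}~\cite{Yue} give spectrum-dependent upper bounds on the total number of queries. Wu \emph{et al.}~\cite{Wu} bound that total from below for deterministic methods. Dorn \emph{et al.}~\cite{Dorn} prove that randomized methods need $\Omega(n\min\{n,\sqrt\kappa\})$ queries on quadratics with condition number $\kappa$. This says nothing about iterations once a batch contains $n\sqrt\kappa$ queries. The lower bounds of \cite{BHSW,DEM} assume matrix-vector products. Those for parallel convex optimization \cite{DG} use functions that are far from quadratic. For adaptive linear measurements of a matrix, Kacham and Woodruff \cite{KW} prove that low-rank recovery needs a nearly logarithmic number of rounds.

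In this paper, we determine the iteration complexity on quadratics up to logarithmic factors, for every batch size $w\ge n$ and every known eigenvalue profile with $\lambda_n\ge2\mu$. We propose a method that runs the power iteration inside a two-sided sketch of the Hessian and never computes the Hessian's eigenvectors. We then prove that no randomized method is faster by more than logarithmic factors. In particular, if only $\kappa$ is known, then up to such factors nothing improves on the better of accelerated gradient descent and measuring the whole Hessian.

\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or spectral norm, the Frobenius norm and the nuclear norm, and $\|x\|_M^2=x^TMx$. The space $\mathbb S^n$ of symmetric matrices carries the Frobenius inner product. Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are in decreasing order. The orthogonal projector onto a subspace $V$ is $P_V$. An $r$-frame is a matrix with $r$ orthonormal columns. The gradient and Hessian of $f$ are $g(x)$ and $H(x)$, and $\Delta_yf(x)=f(x+y)-f(x)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

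\section{Problem Formulation}

We minimize a twice continuously differentiable function $f:\R^n\to\R$ with minimum value $f^*$, starting from $x_0$. Put $A=H(x_0)$.

\begin{assumption}\label{a:spec}
Numbers $\lambda_1\ge\dots\ge\lambda_n\ge2\mu>0$ are known such that $\mu\le\lambda_i(A)\le\lambda_i$ for all $i$.
\end{assumption}

\begin{assumption}[\cite{BKW,RSN}]\label{a:rel}
Numbers $\hat L\ge\hat\mu>0$ are known such that, for all $x,y\in\R^n$,
\[
\tfrac{\hat\mu}2\|x-y\|^2_{H(y)}\le f(x)-f(y)-g(y)^T(x-y)\le\tfrac{\hat L}2\|x-y\|^2_{H(y)} .
\]
\end{assumption}

Quadratics satisfy Assumption~\ref{a:rel} with $\hat L=\hat\mu=1$.

\subsection{Parallel Zeroth-order Methods}
In each iteration, a method of \emph{width} $w$ chooses $w$ points and receives the exact values of $f$ there. The points may depend on random bits and on the values from earlier iterations. Computation and memory are unrestricted.

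Let $N(w)$ be the least number of iterations in which some method of width $w$ returns $\hat x$ with
\[
f(\hat x)-f^*\le\tfrac12\,(f(x_0)-f^*)
\]
with probability at least $2/3$, for every quadratic satisfying Assumption~\ref{a:spec}. We compare $N(w)$ with
\begin{equation}\label{e:R}
R(w)=\min_{\Lambda\ge\mu}\Big\{\sqrt{\frac\Lambda\mu}+\frac{s(\Lambda)\,d(\Lambda)}w\Big\},\qquad
s(\Lambda)=\#\{i:\lambda_i>\Lambda\},\quad d(\Lambda)=\sum_{i=1}^n\min\Big\{1,\frac{\lambda_i}\Lambda\Big\}^2 .
\end{equation}

\section{Zeroth-order Two-sided Sketch Methods}

The zeroth-order two-sided sketch (ZO-TSS) method builds a preconditioner $P\approx(A+\Lambda I)^{-1}$. It does so by sketching $A^2$ and then taking an inverse square root. Squaring suppresses the eigenvalues below $\Lambda$, so a sketch of size $O(d(\Lambda))$ suffices. This can be far smaller than the usual effective dimension $\sum_i\min\{1,\lambda_i/\Lambda\}$.

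The Hessian is accessed only through the estimate
\begin{equation}\label{e:fd}
u^TAv\approx\Delta_{\alpha u}\Delta_{\alpha v}f(x_0)/\alpha^2 ,
\end{equation}
and gradients are estimated by central differences $\tilde g$ with step $\alpha$. Both estimates are exact for quadratics.

Fix $\Lambda\ge\mu$ and write $s=s(\Lambda)$, $d=d(\Lambda)$. If $s=0$, set $P=I/\Lambda$ and go to step 4. Otherwise proceed as follows, with a large absolute integer constant $C_1$.
\begin{enumerate}
\item Let $m=\lceil C_1d\rceil$ and $m'=C_1m$. Draw $S\in\R^{n\times m}$ and $T\in\R^{n\times m'}$ with independent $\mathcal N(0,1/m)$ and $\mathcal N(0,1/m')$ entries. The sketched Hessian is $K=T^TAS$. It is not formed; a product with $K$ or $K^T$ costs $O(d)$ queries by \eqref{e:fd}.
\item Draw a Gaussian matrix $\Omega$ with $m$ rows and $\min\{4s,n\}$ columns. Orthonormalize the columns of $(KK^T)^{\lceil\log2n\rceil}K\Omega$ to get $O$, and compute $\tilde K=O^TK$.
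\item For each $t\in\{\Lambda,2\Lambda,4\Lambda,\dots\}$ with $t<2\lambda_1$, let $G_t=S^TA^2S+t^2I$ and $\tilde G_t=C_1(\tilde K^T\tilde K+t^2I)$. With $j_0=\lceil 4C_1\log(\lambda_1/\mu)\rceil$, define the operators
\[
Z_t=\sum_{j=0}^{j_0-1}(I-\tilde G_t^{-1}G_t)^j\tilde G_t^{-1},\qquad P=\sum_t\frac1t\big(I-ASZ_tS^TA\big).
\]
Applying $P$ to a vector takes $O(\log^2(\lambda_1/\mu))$ products with $A$, each of $O(n)$ queries.
\item Starting from $y_0=x_0$, iterate
\[
x_{k+1}=y_k-\gamma P\tilde g(y_k),\qquad y_{k+1}=x_{k+1}+\omega(x_{k+1}-x_k),
\]
with $\gamma,\omega$ as in Appendix~\ref{app:upper}. Return the better of $x_0$ and the last iterate.
\end{enumerate}

Preconditioning the inner Woodbury system with a second sketch is an idea from \cite{DMY,DS}. Step 2 is the randomized power method \cite{HMT}. The sum over $t$ is a crude form of the resolvent quadrature for matrix square roots \cite{HHT}.

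\begin{lemma}\label{l:prec}
Let Assumption~\ref{a:spec} hold and let \eqref{e:fd} be exact. With probability at least $0.95$,
\[
C_2^{-1}(A+\Lambda I)^{-1}\preceq P\preceq C_2(A+\Lambda I)^{-1}
\]
for an absolute constant $C_2$.
\end{lemma}

\section{Theoretical results}

We first bound the iteration complexity of ZO-TSS. Every batch of $w$ queries counts as an iteration, including the batches used to build and apply $P$.

\begin{theorem}\label{t:upper}
Let Assumptions~\ref{a:spec} and~\ref{a:rel} hold, let $w\ge n$ and $\varepsilon\in(0,1/2]$, and let $\Lambda$ attain the minimum in \eqref{e:R}. If $\alpha>0$ is small enough, depending on the problem and on $\varepsilon$, then with probability at least $0.9$ ZO-TSS finds $\hat x$ with $f(\hat x)-f^*\le\varepsilon(f(x_0)-f^*)$ within
\[
C\,\frac{\hat L}{\hat\mu}\,R(w)\,\log^2\!\Big(\frac{n\lambda_1}\mu\Big)\log\frac1\varepsilon
\]
iterations of width $w$. For quadratics, every $\alpha>0$ works.
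\end{theorem}

Our main result is that $R(w)$ is also a lower bound.

\begin{theorem}\label{t:lower}
For all $\lambda_1\ge\dots\ge\lambda_n\ge2\mu>0$ and all $w\ge n$,
\[
\frac{c\,R(w)}{\log^{25}(2n)}\le N(w)\le C\,R(w)\log^2\!\Big(\frac{n\lambda_1}\mu\Big).
\]
The lower bound holds even if the method is given $g(x_0)$ and may query arbitrary linear functionals of $A$.
\end{theorem}

The hard instance hides an ill-conditioned Wishart block in a random subspace and puts Gaussian noise on the orthogonal complement. We show that the queries measure this block accurately in only a few directions. Each iteration can then be simulated by one batch of matrix-vector products with the block, and such batches make only slow progress. The Wishart argument builds on \cite{BHSW}, and hiding a low-rank matrix in Gaussian noise follows \cite{SER,KW}. The main new step is the reduction from linear measurements to products, which preserves the number of iterations.

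\begin{corollary}\label{c:ex}
Let $n\le w\le n^2$ and $\kappa\ge2$. Up to the logarithmic factors in Theorem~\ref{t:lower}, $N(w)$ has the following orders.
\begin{enumerate}
\item[(a)] If all $\lambda_i=\kappa\mu$, it is $\min\{\sqrt\kappa,\ n^2/w\}$.
\item[(b)] If $\lambda_1=\dots=\lambda_s\ge\max\{\kappa,n^2\}\mu$ with $s\le n/2$, and $\lambda_i=\kappa\mu$ for $i>s$, it is
\[
\min\Big\{\frac{n^2}w,\ \ \sqrt\kappa+\kappa^{2/5}\Big(\frac{ns}w\Big)^{1/5}+\frac{s^2}w\Big\}.
\]
On this class, a method that instead receives $\lfloor w/n\rfloor$ exact gradients per iteration needs $\Omega(ns/w)$ iterations.
\item[(c)] If $\lambda_i=2\mu(n/i)^a$, it is $(n^2/w)^{a/(a+4)}$ for $a>1/2$ and $(n^2/w)^{a/(5a+2)}$ for $0<a<1/2$, with constants depending on $a$.
\end{enumerate}
\end{corollary}

We now compare with ZO-RSN and ZOHA-PW. Given eigenvector sketches, ZO-RSN of width $w$ needs $O(n/\sqrt w)$ iterations for any conditioning \cite{BKW}. By part (a), the best conditioning-free count without that information is its square, $n^2/w$, up to logarithmic factors. Part (a) also shows that raising the width from $n$ to $n^2/\sqrt\kappa$ gains only logarithmic factors. The query bound of \cite{Dorn} implies $(n/w)\min\{n,\sqrt\kappa\}$ iterations. That bound loses no logarithms, but it has the order in (a) only when $w=O(n)$ or $\kappa=\Omega(n^2)$.

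Part (b) is the setting of ZOHA-PW, whose power method takes at least order $ns/w$ iterations. For $w=n$, $\kappa=2$, $s=\sqrt n$ and $\lambda_1=n^2\mu$, this count is $n^{1/2}$, and no method based on one gradient per iteration does better. The optimal count is $n^{1/10}$, up to logarithmic factors. Thus $n$ freely placed function values can be polynomially more useful than a gradient.

\section{Conclusions}
For quadratics satisfying Assumption~\ref{a:spec} and $w\ge n$ exact values per iteration, formula \eqref{e:R} gives the iteration complexity up to logarithmic factors. ZO-TSS attains it by combining the sketched Hessian with the power method. The results do not cover widths below $n$ or noisy values. We do not claim that the logarithmic factors or the dependence on $\hat L/\hat\mu$ and $\varepsilon$ are optimal, and the method has not been tested numerically.

\appendix

\section{Proof of Lemma 1}
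The case $s=0$ is immediate, so let $s\ge1$. We use the following consequence of \cite{KL}. If $\|D\|\le1$, $\|D\|_F^2\le r$, and $S$ has $m\ge Cr$ columns with independent $\mathcal N(0,1/m)$ entries, then $\|D(SS^T-I)D^T\|\le1/4$ with probability at least $0.99$.

Apply this to $S$ with $D=(A^2+\Lambda^2I)^{-1/2}A$ and $r=d$. Then apply it to $T$ with $D=G_\Lambda^{-1/2}S^TA$ and $r=m$. For all $t\ge\Lambda$ we obtain
\begin{equation}\label{e:sk}
\tfrac34(A^2+t^2I)\preceq ASS^TA+t^2I\preceq\tfrac54(A^2+t^2I),\qquad \tfrac34G_t\preceq K^TK+t^2I\preceq\tfrac54G_t .
\end{equation}
At most $s$ eigenvalues of $A$ exceed $\Lambda$, so \eqref{e:sk} at $t=\Lambda$ gives $\sigma_{s+1}(K)^2\le3\Lambda^2$.

By \cite[Corollary 10.10]{HMT}, the power method with $4s$ columns and exponent $j$ satisfies $\E\|K-OO^TK\|\le(C\sqrt m)^{1/(2j+1)}\sigma_{s+1}(K)$. With $n$ columns the error is zero almost surely. Hence, with probability at least $0.99$,
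\[
\tilde K^T\tilde K\preceq K^TK\preceq\tilde K^T\tilde K+C\sqrt{C_1}\,\Lambda^2I .
\]
For $C_1$ large, this and \eqref{e:sk} give $G_t\preceq\tilde G_t\preceq2C_1G_t$. Since $G_t^{1/2}Z_tG_t^{1/2}=I-(I-G_t^{1/2}\tilde G_t^{-1}G_t^{1/2})^{j_0}$, we get $0\preceq G_t^{-1}-Z_t\preceq(\mu/\lambda_1)^2G_t^{-1}$.

The Woodbury identity reads $I-ASG_t^{-1}S^TA=t^2(ASS^TA+t^2I)^{-1}$. Using $\mu\le t<2\lambda_1$, we therefore have
\[
0\preceq\tfrac1t(I-ASZ_tS^TA)-t(ASS^TA+t^2I)^{-1}\preceq(t/\lambda_1^2)I\preceq5t(A^2+t^2I)^{-1}.
\]
By \eqref{e:sk}, $P$ is within constant factors of $\sum_tt(A^2+t^2I)^{-1}$. For $0\le\lambda\le\lambda_1$, the terms $t/(\lambda^2+t^2)$ decay geometrically away from the grid point $t\in[\max\{\lambda,\Lambda\},2\max\{\lambda,\Lambda\})$. Their sum is thus within constant factors of $1/(\lambda+\Lambda)$. \qed

\section{Proof of Theorem 1}\label{app:upper}
Compare the upper bound of Assumption~\ref{a:rel} based at $y$ with the lower bound based at $z$, at the point $x=tv$, and let $t\to\infty$. This gives $\hat\mu H(z)\preceq\hat LH(y)$ for all $y,z$. On the event of Lemma~\ref{l:prec} it follows that
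\[
\mu'P^{-1}\preceq H(x)\preceq L'P^{-1}\quad\text{for all }x,\qquad L'=\frac{C_2\hat L}{\hat\mu},\quad\mu'=\frac{\hat\mu\mu}{2C_2\hat L\Lambda}.
\]
Take $\gamma=1/L'$ and $\omega=(\sqrt{L'}-\sqrt{\mu'})/(\sqrt{L'}+\sqrt{\mu'})$. With exact derivatives, step 4 is Nesterov's method in the norm $\|\cdot\|_{P^{-1}}$, so \cite[Section 2.2]{Nes}
\[
f(x_k)-f^*\le2\big(1-\sqrt{\mu'/L'}\big)^k(f(x_0)-f^*).
\]
Relative error $\varepsilon/2$ is reached in $O((\hat L/\hat\mu)\sqrt{\Lambda/\mu}\log(1/\varepsilon))$ steps. Since $w\ge n$, each step takes $O(\log^2(\lambda_1/\mu))$ iterations. Step 2 consists of $O(\log2n)$ block products of $O(sd)$ queries each, so it takes $O((1+sd/w)\log2n)$ iterations. This proves the theorem for quadratics.

For general $f$, the difference quotients converge locally uniformly to the exact derivatives as $\alpha\to0$. The method performs a fixed finite sequence of operations. Each is continuous at its exact input, because the matrix orthonormalized in step 2 has full column rank almost surely. The output therefore converges almost surely to the exact output, which gives the claim for small $\alpha$. \qed

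\section{Lemma 2}
The remaining appendices prove the lower bound and do not use the notation of Section 3. We begin with matrix-vector products. Let $\mathrm{Wis}(a,b)$ be the law of $XX^T$ for an $a\times b$ standard Gaussian matrix $X$.

\begin{lemma}\label{l:wis}
Let $p\ge C$, let $pW\sim\mathrm{Wis}(p,p+1)$, and let $z$ be a fixed unit vector.
\begin{enumerate}
\item[(i)] If a procedure requests at most $p/2-1$ products with $W$ in $k$ adaptive batches and outputs $v$, then $\E[(z^Tv)^2/v^TWv]\le2(k+1)$, with $0/0=0$.
\item[(ii)] For integers $1\le r\le p/2$, we have $\E\big[1/z^T(W+r^{-2}I)^{-1}z\big]\le C/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use the block decomposition of $X\sim\mathrm{Wis}(a,a+1)$ with a leading block of size $m<a$ \cite[Section 3.2]{Mui}. It states that $\E X_{11}^{-1}=I/(a-m)$, and that given $X_{11}$ the rows of $X_{21}$ are independent $\mathcal N(0,X_{11})$. Also, the Schur complement of $X_{11}$ is $\mathrm{Wis}(a-m,a-m+1)$ and is independent of $(X_{11},X_{21})$.

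Request $Wv$ as an extra batch. For the span $V$ of the requests so far, put
\[
\phi=\max_{u\in V}\frac{(z^Tu)^2}{u^TWu}=z_V^TW_{VV}^{-1}z_V,\qquad h=z_{V^\perp}-W_{V^\perp V}W_{VV}^{-1}z_V .
\]
Let $W'$ be the Schur complement of $W_{VV}$ and let $a=\dim V^\perp$. By rotation invariance and induction, as in \cite{BHSW}, $pW'\sim\mathrm{Wis}(a,a+1)$ given the past.

Split $V^\perp$ into the $m$ new directions of the next batch and the rest. Then $\phi$ increases by $h_1^TW_{11}'^{-1}h_1$, whose conditional mean is $p\|h_1\|^2/(a-m)\le2\|h\|^2$. The vector $h$ becomes $h_2-W'_{21}W_{11}'^{-1}h_1$, whose squared norm has conditional mean $\|h_2\|^2+\|h_1\|^2$. Thus $\E\|h\|^2=1$ throughout, and each batch adds at most $2$ to $\E\phi$.

(ii) Bidiagonalization \cite{DE} gives an orthonormal basis starting with $z$ in which $pW=D^TD$. Here $D$ is upper bidiagonal with independent entries $D_{ii}\sim\chi_{p+2-i}$ and $D_{i,i+1}\sim\chi_{p-i}$. Let $u_1=1$ and $u_{i+1}=-D_{ii}u_i/D_{i,i+1}$. Then $\E u_i^2=\prod_{j<i}\frac{p+2-j}{p-2-j}\le C$ for $i\le p/2$.

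Put $v_i=\max\{0,1-(i-1)/r\}\,u_i$. Then $(Dv)_i=D_{ii}u_i/r$ for $i\le r$, and the other entries of $Dv$ vanish. So $z^Tv=1$ and $\E\,v^T(W+r^{-2}I)v\le C/r$. The claim follows from $1/z^TX^{-1}z=\min\{v^TXv:z^Tv=1\}$.
\end{proof}

\section{Lemma 3}\label{app:hard}

\paragraph{The hard instance.}
Let $\ell\ge C_0\log2n$, where $C_0$ is a sufficiently large absolute constant. The constants $c,C$ do not depend on $C_0$. Let $\eta>0$ and $\theta\ge1$, and let the integers $p,Q$ satisfy
\begin{equation}\label{e:par}
\ell^4\le p\le\frac n{\theta^2\ell^{12}},\qquad1\le Q\le\frac{np}{\theta^2\ell^{12}} .
\end{equation}
Draw $(Y,B)\in\mathbb S^p\times\mathbb S^p$ with density proportional to
\begin{equation}\label{e:prior}
\mathbf 1\{B\succ0,\ \|Y\|\le\tfrac12\}\exp\big(-\tfrac p2\tr((I-Y)B)-25p\|Y\|_F^2\big).
\end{equation}
The auxiliary matrix $Y$ is a Hubbard--Stratonovich variable. Given $Y$, the matrix $W=(I-Y)^{1/2}B(I-Y)^{1/2}$ satisfies $pW\sim\mathrm{Wis}(p,p+1)$.

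Independently, draw a uniform $p$-frame $U\in\R^{n\times p}$ and standard Gaussian elements $\Xi,\Xi'$ of $\mathbb S^n$. Put $\Pi=I-UU^T$ and $\delta=n^{-2}$. The instance is $f(x)=\frac12x^TAx-b^Tx$ with $x_0=0$, $b=Ue_1$ and
\begin{equation}\label{e:A}
A=\theta UBU^T+\Big(1-\frac{\theta\tr B}n\Big)\Pi+\frac{\Pi\Xi\Pi+\delta\Xi'}{4\sqrt n}+(\eta+\delta)I .
\end{equation}

We use three standard facts.
\begin{enumerate}
\item[(F1)] For $a\ge r$, the singular values of an $a\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$. A standard Gaussian element of $\mathbb S^a$ has norm at most $2\sqrt a$, except with probability $2e^{-ca}$ \cite{DSz}.
\item[(F2)] A centered jointly Gaussian matrix $X$ with dimensions at most $n^2$ satisfies $\E\|X\|^2\le C\ell\max\{\|\E X^TX\|,\|\E XX^T\|\}$ \cite[Section 4.1]{Tro}. We call the two norms on the right its variance parameters.
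\item[(F3)] A function of a uniform $r$-frame in dimension at least $n/2$, with $r\le p$, that is $1$-Lipschitz in $\|\cdot\|_F$ exceeds its median by $t$ with probability at most $2e^{-cnt^2}$ \cite[Chapter 5]{Mec}.
\end{enumerate}
By (F1), with probability at least $0.999$ we have $\|B\|\le10$ and
\begin{equation}\label{e:sand}
\theta UBU^T+\eta I\preceq A\preceq\theta UBU^T+\tfrac32\Pi+(\eta+2\delta)I .
\end{equation}

\paragraph{The answers.}
Consider a method that makes $Q$ queries. Fix its random bits and give it $b$. A query at $x$ then reveals $\langle xx^T,A\rangle$, and we allow any symmetric matrix in place of $xx^T$. By Gram--Schmidt, replacing redundant queries by new ones, we may assume that the queries $M_1,\dots,M_Q$ are orthonormal. Let $\cS$ be their span. Define
\[
\beta=4\theta\sqrt n,\qquad\cT(Z)=UZU^T-\frac{\tr Z}n\Pi,\qquad J=B-\frac I{\theta(1+p/n)} .
\]
Since $\cT(I)=I-(1+p/n)\Pi$, the answers are, up to a known affine change,
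\begin{equation}\label{e:y}
y_i=\langle M_i,\ \beta\cT(J)+\Pi\Xi\Pi+\delta\Xi'\rangle .
\end{equation}

For an orthogonal projector $L$ on $\R^n$, let $|M|_L^2=\|LML\|_F^2+\delta^2\|M\|_F^2$. Let $\Sigma(L)$ be the Gram matrix of the $M_i$ in this norm. It is increasing in $L$, and $\delta^2I\preceq\Sigma(L)\preceq2I$.

Multiplying successive conditional densities shows that the density $\rho(y)$ of the answers, given $(U,B)$, has the same formula as for non-adaptive queries. That is, it is the Gaussian density with mean $(\beta\langle M_i,\cT(J)\rangle)_i$ and covariance $\Sigma(\Pi)$, where the $M_i$ are the queries determined by $b$ and $y$.

The precision with which $B$ has been measured is the quadratic form
\[
F(Z)=\beta^2\max_{0\ne M\in\cS}\langle M,\cT(Z)\rangle^2/|M|_\Pi^2,\qquad Z\in\mathbb S^p .
\]
It always satisfies $F(Z)\le n^7\|Z\|_F^2$. For a subspace $V\subset\R^p$, let $\cZ(V)=\{Z\in\mathbb S^p:ZP_V=0\}$.

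\begin{lemma}\label{l:off}
Fix $B\succ0$ with $\|B\|\le10$. With probability at least $0.99$ over $(U,y)$, there is a subspace $V^*\subset\R^p$ with $\dim V^*\le Cp/\ell^2$ such that $F(Z)\le p\|Z\|_F^2/3200$ for all $Z\in\cZ(V^*)$.
\end{lemma}

\begin{proof}
Steps 1 and 2 remove the directions on which the queries concentrate or the noise degenerates. Steps 3 to 5 then show, scale by scale, that most of $U$ is close to a matrix that behaves as if it were independent of the queries.

Put $\nu=n/(\theta^2\ell^7)$ and $q=p/\ell^4\ge1$. By \eqref{e:par}, $\nu\ge p\ell^5$ and $Q\ell\le\nu q$. Also $\|J\|\le10$. Write $\Pi_V=I-UP_VU^T$. Every subspace $V$ below contains $e_1$, so the queries are functions of $(y,UP_V)$.

Let $\PP$ be the law of $(U,y)$. Let $\PP_0$ be the law under which $U$ is uniform and $y\sim\mathcal N(0,n^2I)$ is independent of $U$. The mean in $\rho$ has norm at most $n$, and $\delta^2I\preceq\Sigma(\Pi)\preceq2I$. Comparing densities gives
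\begin{equation}\label{e:dom}
\PP\le e\,(n/\delta)^Q\,\PP_0\le e^{Q\ell}\,\PP_0 .
\end{equation}

\emph{Step 1: heavily queried directions.}
Given $V$, we construct a subspace $\cH\supset UV$ of $\R^n$ as a function of $(y,UP_V)$. For the current $\cH$, let $L=I-P_\cH$, let $M'_i$ be a $|\cdot|_L$-orthonormal basis of $\cS$, and put
\[
\tilde M_i=LM_i'L,\qquad\Psi=\sum_i\tilde M_i^2,\qquad\cM=\{LML:M\in\cS,\ |M|_L\le1\}.
\]
Start from $\cH=UV$. While $\|\Psi\|>\nu$, add a top unit eigenvector $h$ of $\Psi$ to $\cH$.

An addition lowers $|M'_i|_L^2$ by at least $\|\tilde M_ih\|^2$. The Gram matrix of the $M_i'$ thus changes from $I$ to a matrix with trace at most $Q-\nu$, and hence with determinant at most $e^{-\nu}$. Since $\delta^{2Q}\le\det\Sigma(L)\le2^Q$, there are at most $Q\ell/\nu\le q$ additions. At the end,
\[
\dim\cH\le\dim V+q,\qquad\|\Psi\|\le\nu,\qquad\tr\Psi\le Q,\qquad\|\tilde M\|_F\le1\ \text{ for }\tilde M\in\cM .
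\]

Let $\cK$ be the set of $X\in\R^{n\times p}$ with $\|X\|\le3$ and
\begin{equation}\label{e:typ}
\max_{\tilde M\in\cM}\|\tilde MX\|_F^2\le\frac{C\ell\nu}n,\qquad
\max_{\tilde M\in\cM}\Big\|X^T\tilde MX-\frac{\tr\tilde M}nI\Big\|_F^2\le\frac{C\ell^2\nu p}{n^2},\qquad
\tr(X^T\Psi X)\le\frac{CQp}n .
\end{equation}
We claim that a fresh matrix $\Gamma$ with independent $\mathcal N(0,1/n)$ entries lies in $\cK$ with probability at least $0.9$. By (F1) and Markov's inequality, it suffices to prove \eqref{e:typ} in expectation.

The third bound is immediate. The first follows from (F2), because the map $a\mapsto\sum_ia_i\tilde M_i\Gamma$ has variance parameters at most $p/n$ and $\nu/n$.

For the second, let $\Gamma'$ be an independent copy of $\Gamma$. By Jensen's inequality we may replace $(\tr\tilde M/n)I$ by $\Gamma'^T\tilde M\Gamma'$. Substituting $(\Gamma\pm\Gamma')/\sqrt2$ for $\Gamma$ and $\Gamma'$ then bounds the expectation by $4\E\max_\cM\|\Gamma'^T\tilde M\Gamma\|_F^2$. Given $\Gamma$, the map $a\mapsto\sum_ia_i\Gamma'^T\tilde M_i\Gamma$ has variance parameters at most $(p/n)\max_\cM\|\tilde M\Gamma\|_F^2$ and $\|\Psi^{1/2}\Gamma\|^2/n$. By (F2), $\E\|\Psi^{1/2}\Gamma\|^2\le C\ell(Q+p\nu)/n\le C\ell p\nu/n$. One more use of (F2) proves the claim.

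\emph{Step 2: directions where the noise degenerates.}
This greedy step resembles density restoration in \cite{GPW}. Let $\cM^+=\cM\cup\{hh^T:h\in\cH,\ \|h\|=1\}$. For each $V$ and $r$, fix a $1/n$-net in $\|\cdot\|_F$ of the $r$-frames in $V^\perp$, of size at most $e^{rp\ell}$. Call a frame $E$ of this net \emph{exposed} if
\[
\max_{\tilde M\in\cM^+}\|\tilde MUE\|_*>\sqrt{r/\ell}.
\]
The left side is $1$-Lipschitz in $UE$, because $\|\tilde MD\|_*\le\|\tilde M\|_F\|D\|_F$.

Under $\PP_0$ and given $(y,UP_V)$, the matrix $UE$ is a uniform frame in $(UV)^\perp$. It can be written as
\begin{equation}\label{e:coup}
UE=\Pi_V\Gamma E\,(E^T\Gamma^T\Pi_V\Gamma E)^{-1/2}.
\end{equation}
We have $\tilde M\Pi_V=\tilde M$ for $\tilde M\in\cM$. By (F1), with probability at least $0.9$ the last factor in \eqref{e:coup} has norm at most $2$ and $\|P_\cH\Pi_V\Gamma\|\le C\sqrt{p/n}$. By \eqref{e:typ}, the median of the left side is then at most $C\sqrt{r\ell\nu/n}\le\frac12\sqrt{r/\ell}$. So by (F3), $E$ is exposed with conditional probability at most $2e^{-cnr/\ell}$.

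Start from $V=\operatorname{span}(e_1)$. While an exposed frame exists, add its range to $V$ and rebuild $\cH$. There are at most $2^re^{rp\ell}$ possible sequences of frames with $r$ columns in total. By successive conditioning, each occurs with $\PP_0$-probability at most $2^re^{-cnr/\ell}$. Since $p\le n/\ell^{12}$, the $\PP_0$-probability of adding at least $q$ columns is at most $e^{-cnq/\ell}$. As $Q\ell\le nq/\ell^7$, \eqref{e:dom} makes its $\PP$-probability less than $0.001$.

Let $V_0$ be the final subspace. It belongs to a deterministic family of at most $e^{2p^2\ell}$ subspaces, and we may assume $\dim V_0\le2q$. From now on $\cH,L,\Psi,\cM,\cK$ are those of $V_0$. In particular $\dim\cH\le3q$.

No frame is exposed, so every $r$-frame $E$ in $V_0^\perp$ satisfies $\|\tilde MUE\|_*\le2\sqrt{r/\ell}$ for $\tilde M\in\cM^+$. Hence $\sigma_r(\tilde MUP_{V_0^\perp})\le2/\sqrt{r\ell}$ for all $r$. Summing the squares gives $\|\tilde MUP_{V_0^\perp}\|_F\le1/8$.

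The case $\tilde M=hh^T$ shows that $\|LUv\|\ge\frac78\|v\|$ for $v\in V_0^\perp$, while $LU$ vanishes on $V_0$. Let $P'$ be the projector onto the range of $LU$. It follows that $\|\tilde MP'\|_F\le1/7$ for $\tilde M\in\cM$.

The matrix $\Pi'=L-P'$ is the projector onto $(\cH+\operatorname{range}U)^\perp$. So $\Pi-\Pi'$ is a projector of rank at most $\dim\cH\le p$. From $\|\Pi'\tilde M\Pi'\|_F^2\ge\|\tilde M\|_F^2-2\|\tilde MP'\|_F^2$ we conclude that
\begin{equation}\label{e:nondeg}
|M|_\Pi^2\ge|M|_{\Pi'}^2\ge\tfrac12|M|_L^2\qquad\text{for all }M\in\cS .
\end{equation}

\emph{Step 3: an information bound.}
For $V\supset V_0$, define
\begin{gather*}
\dist(V)=\min_{X\in\cK}\|(U-X)P_{V^\perp}\|_F,\qquad G(V)=\log\det\Sigma(\Pi_V)-\log\det\Sigma(\Pi),\\
Z_V=J-P_VJP_V+t_VP_{V^\perp},\qquad t_V=\tr(P_VJ)/(n+\dim V^\perp).
\end{gather*}
Then $\|Z_V\|_F\le C\sqrt p$, and $G$ decreases as $V$ grows. We claim that, with probability at least $0.999$, every $V\supset V_0$ satisfies
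\begin{equation}\label{e:info}
n\dist(V)^2\le C\big(\min\{Q\ell,\ G(V)+F(Z_V)\}+p^2\ell\big).
\end{equation}

First fix a deterministic pair $V_0\subset V$, with $\cK$ built from $V_0$ as in Step 1. Consider any law under which $U$ is uniform and $y$ depends on $U$ only through $UP_V$. Condition on $(y,UP_V)$, which determines $\cK$, and use \eqref{e:coup} for an orthonormal basis $E$ of $V^\perp$. By (F1), $\|UE-\Gamma E\|_F\le Cp/\sqrt n$ with probability at least $0.9$. So $\dist(V)$ has median at most $Cp/\sqrt n$, and (F3) gives, under such a law,
\begin{equation}\label{e:mgf}
\E\exp(cn\dist(V)^2)\le e^{Cp^2}.
\end{equation}

One such law is $\PP_0$. Another is obtained by answering the queries from the matrix $\beta\cT(J-Z_V)+\Pi_V\Xi\Pi_V+\delta\Xi'$. Indeed, by the choice of $t_V$,
\[
\cT(J-Z_V)=UP_VJP_VU^T-t_V\Pi_V,
\]
which depends only on $UP_V$. Let $\rho_V$ be the density of these answers. Let $\rho'_V$ be the density when $J-Z_V$ is replaced by $J+Z_V$.

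We have $\Sigma(\Pi)\preceq\Sigma(\Pi_V)$. In the norm of $\Sigma(\Pi_V)^{-1}$, use the identity $-\|u\|^2+\frac12\|u+v\|^2=-\frac12\|u-v\|^2+\|v\|^2$. Take $u$ to be $y$ minus the mean in $\rho$, and take $v=(\beta\langle M_i,\cT(Z_V)\rangle)_i$, so that $\|v\|^2\le F(Z_V)$. This gives the pointwise bound
\[
\rho^2/\rho_V\le e^{G(V)+F(Z_V)}\rho_V' .
\]
Since $\rho_V'$ integrates to one, the Cauchy--Schwarz inequality and \eqref{e:mgf} yield, under $\PP$,
\[
\E\exp\Big(\tfrac12\big[cn\dist(V)^2-G(V)-F(Z_V)\big]\Big)\le e^{Cp^2}.
\]
Also $\E\exp(cn\dist(V)^2-Q\ell)\le e^{Cp^2}$ under $\PP$, by \eqref{e:dom}. By Markov's inequality, \eqref{e:info} fails for the fixed pair with probability at most $e^{-4p^2\ell}$.

Take a union bound over the possible $V_0$, and over an $n^{-20}$-net of the projectors $P_V$ with $V\supset V_0$. The net has at most $e^{p^2\ell}$ elements. Both sides of \eqref{e:info} are $n^{10}$-Lipschitz in $P_V$ among subspaces of equal dimension, so the claim follows.

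\emph{Step 4: one scale.}
Let $V\supset U^T\cH$, and note that $U^T\cH\supset V_0$. Let $\tau\in[p,\nu]$. Choose $X\in\cK$ attaining $\dist(V)$ and put $D=(U-X)P_{V^\perp}$. Obtain $V^+$ by adding to $V$ the right singular vectors of $D$ whose squared singular values exceed $\tau/n$. We show that
\begin{equation}\label{e:scale}
\begin{gathered}
\dim V^+\le\dim V+n\dist(V)^2/\tau,\qquad G(V^+)\le C(p\tau\ell^{-5}+p^2\ell),\\
F(Z)\le C\tau\ell^{-5}\|Z\|_F^2\quad\text{for }Z\in\cZ(V^+).
\end{gathered}
\end{equation}
The dimension bound is clear. Let $E$ be an orthonormal basis of $(V^+)^\perp$ and put $U_+=UE$. Then $U_+=XE+DE$ with $\|DE\|^2\le\tau/n$, and $LU_+=U_+$.

Let $M\in\cS$ with $|M|_\Pi\le1$, and put $\tilde M=LML$. By \eqref{e:nondeg}, $\tilde M\in\sqrt2\,\cM$. So by \eqref{e:typ},
\[
\Big\|U_+^T\tilde MU_+-\frac{\tr\tilde M}nI\Big\|_F\le\frac Cn\big(\ell\sqrt{\nu p}+\sqrt{\ell\nu\tau}+\tau\big)\le\frac{C\ell\sqrt{\nu\tau}}n .
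\]
Moreover, $\langle M,\Pi\rangle-\tr\tilde M=\langle\Pi M\Pi,\Pi-\Pi'\rangle-\langle\tilde M,P'\rangle$ has absolute value at most $C\sqrt p$. For $Z\in\cZ(V^+)$,
\[
\langle M,\cT(Z)\rangle=\Big\langle U_+^T\tilde MU_+-\frac{\tr\tilde M}nI,\ E^TZE\Big\rangle-\frac{\tr Z}n\big(\langle M,\Pi\rangle-\tr\tilde M\big).
\]
Hence $F(Z)\le C\beta^2\ell^2\nu\tau n^{-2}\|Z\|_F^2\le C\tau\ell^{-5}\|Z\|_F^2$.

For $G$, write $\Pi_{V^+}=\Pi+U_+U_+^T=(\Pi'+U_+U_+^T)+(\Pi-\Pi')$. The first bracket is a projector below $L$. Thus, for all $M\in\cS$,
\[
|M|^2_{\Pi_{V^+}}-|M|_\Pi^2\le2\|\Pi_{V^+}MU_+\|_F^2\le2\|LMLU_+\|_F^2+2\|(\Pi-\Pi')MU_+\|_F^2 .
\]
Let $S_1,S_2$ be the matrices of the last two quadratic forms in a $|\cdot|_\Pi$-orthonormal basis of $\cS$. By \eqref{e:nondeg} and \eqref{e:typ},
\[
\tr S_1\le4\tr(U_+^T\Psi U_+)\le C(Qp+\nu p\tau)/n .
\]
The matrix $S_2$ has rank at most $p^2$ and norm at most $2\delta^{-2}$. The inequality $G(V^+)\le\tr S_1+\log\det(I+S_2)$ completes the proof of \eqref{e:scale}.

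\emph{Step 5: all scales.}
Let $V_1=U^T\cH$ and $\tau_j=2^{1-j}\nu$. Obtain $V_j^+$ from $V_j$ by Step 4 at scale $\tau_j$, and set $V_{j+1}=V_j^++JV_j^+$. Stop at the first $j$ for which the factor $C\tau_j\ell^{-5}$ in \eqref{e:scale} is at most $p/3200$, and take $V^*=V_j^+$. There are at most $\ell$ scales, and each satisfies $\tau_j\ge cp\ell^5\ge p$. In particular $p^2\ell\le Cq\tau_j$.

It remains to bound the dimension. By \eqref{e:info} and $Q\ell\le\nu q$, we have $n\dist(V_1)^2\le Cq\tau_1$. Since $V_{j+1}$ contains both $V_j^+$ and $JV_j^+$, we have $Z_{V_{j+1}}\in\cZ(V_j^+)$. So \eqref{e:info} and \eqref{e:scale} give
\[
n\dist(V_{j+1})^2\le C(p\tau_j\ell^{-5}+p^2\ell)\le Cq\tau_{j+1},
\]
with a constant that does not depend on $j$. Thus $\dim V_j^+\le\dim V_j+Cq$ at every scale.

Consider the defect $\dim(V+JV)-\dim V$. It grows by at most one when a vector is added to $V$. It does not grow when $V$ is replaced by $V+JV$: if $V+JV=V\oplus V'$, then $J(V+JV)\subset JV+JV'$. So $V_j^+$ has defect at most $Cjq$. Summing over the scales gives $\dim V^*\le C\ell^2q=Cp/\ell^2$.
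\end{proof}

\section{Lemma 4}
Let $Y'=B/100+\Xi_0/\sqrt{50p}$, where $\Xi_0$ is an independent standard Gaussian element of $\mathbb S^p$. By \eqref{e:prior}, the law of $Y$ given $B$ is that of $Y'$ conditioned on $\|Y'\|\le1/2$. By (F1), the pairs $(Y,B)$ and $(Y',B)$ are within total variation distance $0.01$.

\begin{lemma}\label{l:sim}
Suppose that the method makes its $Q$ queries in $k$ iterations. There is a simulator that receives $U$ and $Y'$, requests products with $B$ in $k$ batches, and produces answers $y$ such that $(U,B,y)$ has its true law. With probability at least $0.97$, it requests at most $p/4$ products.
\end{lemma}

\begin{proof}
Given $U$, apply Gram--Schmidt to the queries in the norm $|\cdot|_\Pi$. By \eqref{e:y}, the answers are then equivalent to observations $z_i=\langle K_i,B\rangle+\xi_i$, where $\xi_i$ is standard normal given $U$, $B$ and the past. The matrices $K_i\in\mathbb S^p$ of an iteration are known at its start, and $\sum_{i\le Q}\langle K_i,Z\rangle^2=F(Z)$. Let $F_t$ be the sum over $i\le t$.

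\emph{The requests.}
The simulator keeps a subspace $V$, initially $\{0\}$. Let $t$ be the index of the last query of the current iteration, and put
\[
\lambda=\max\{F_t(Z):Z\in\cZ(V),\ \|Z\|_F\le1\}.
\]
While $\lambda>p/200$, the simulator takes a maximizer $Z$. From an orthonormal eigenbasis of $Z$ it draws one vector, with probability equal to its squared eigenvalue, and adds it to $V$. This imitates the random choice in Pitt's vertex cover algorithm \cite{Pitt}. When the loop ends, it requests the products of $B$ with the new vectors in one batch.

\emph{The answers.}
Let $B_V$ be the projection of $B$ onto $\cZ(V)$. The simulator knows $B-B_V$. Let $\Omega$ be the compression to $\cZ(V)$ of the operator $\frac p{200}\mathrm{Id}-\sum_iK_i\otimes K_i$, where the sum is over the answered queries. The simulator maintains $\zeta\in\cZ(V)$ whose law, given $U$, $B$, $V$ and the answers so far, is $\mathcal N(\Omega B_V,\Omega)$. Initially $\zeta=pY'/2$. When $V$ grows, it projects $\zeta$ onto the new $\cZ(V)$ and subtracts the part of the mean that has become known.

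To answer query $i$, let $K$ be the projection of $K_i$ onto $\cZ(V)$. The stopping rule ensures that $\Omega'=\Omega-K\otimes K\succeq0$. Consider independent variables $z\sim\mathcal N(\langle K,B_V\rangle,1)$ and $\zeta'\sim\mathcal N(\Omega'B_V,\Omega')$. Then $zK+\zeta'\sim\mathcal N(\Omega B_V,\Omega)$. The likelihood ratio of $(z,\zeta')$ relative to the case $B_V=0$ is
\[
\exp\big(\langle zK+\zeta',B_V\rangle-\tfrac12\langle B_V,\Omega B_V\rangle\big).
\]
So the conditional law of $(z,\zeta')$ given $zK+\zeta'=\zeta$ does not depend on $B_V$. The simulator samples from this law, answers $z_i=z+\langle K_i,B-B_V\rangle$, and keeps $\zeta'$.

The simulation is exact for every value of the random seeds used to draw the eigenvectors. Hence $(U,B,y)$ has its true law and is independent of those seeds.

\emph{The number of requests.}
Condition on a triple $(U,B,y)$ for which the subspace $V^*$ of Lemma~\ref{l:off} exists. Let $D_V$ be the compression of $I+n^8P_{V^*}$ to $V^\perp$. The potential $\log\det D_V$ is nonnegative and is initially at most $\ell\dim V^*$. Let $\cW$ be spanned by the eigenvectors of $D_V$ with eigenvalue at least $2$. Adding a unit vector $a\in V^\perp$ to $V$ lowers the potential by $-\log(a^TD_V^{-1}a)\ge\|P_\cW a\|^2/2$.

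Let $Z$ be the maximizer in a pass of the loop, and let $Z_0$ be its projection onto $\cZ(V+\cW)$. Then $\|P_{V^*}Z_0\|_F\le n^{-4}$, so $Z_0$ is within $2n^{-4}$ of $\cZ(V^*)$. By Lemma~\ref{l:off} and the bound $F\le n^7\|\cdot\|_F^2$,
\[
F_t(Z_0)^{1/2}\le\sqrt{p/3200}+2n^{-1/2}\le2\sqrt{p/3200}<\sqrt\lambda/2 .
\]
Since $\sqrt\lambda=F_t(Z)^{1/2}\le F_t(Z_0)^{1/2}+\sqrt\lambda\,\|Z-Z_0\|_F$, we get $\|Z-Z_0\|_F\ge1/2$. The drawn vector $a$ therefore satisfies
\[
\E\|P_\cW a\|^2=\|ZP_\cW\|_F^2\ge\tfrac12\|Z-Z_0\|_F^2\ge\tfrac18 .
\]
Each pass lowers the potential by at least $1/16$ in expectation. The expected number of passes is thus at most $16\ell\dim V^*\le Cp/\ell$. Markov's inequality completes the proof.
\end{proof}

\section{Proof of Theorem 2}
The upper bound is Theorem~\ref{t:upper} with $\hat L=\hat\mu=1$ and $\varepsilon=1/2$.

\emph{The instance \eqref{e:A} is hard.}
Assume \eqref{e:par}, and let $r=\lfloor\min\{p/2,\sqrt{\theta/\eta}\}\rfloor$. Consider a method that makes $Q$ queries in $k$ iterations, where $1\le k\le cr$. Let $\hat x$ be its output and put $v=U^T\hat x$. On the event \eqref{e:sand},
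\begin{equation}\label{e:gap}
f(0)-f(\hat x)\le\frac{(e_1^Tv)^2}{2\theta\,v^TBv},\qquad f(0)-f^*=\tfrac12b^TA^{-1}b\ge\frac1{2\theta}e_1^T(B+2r^{-2}I)^{-1}e_1 .
\end{equation}

Condition on $Y$ and put $z=(I-Y)^{1/2}e_1$, so that $\frac12\le\|z\|^2\le\frac32$. By Lemma~\ref{l:wis}(ii), with probability at least $0.99$,
\[
e_1^T(B+2r^{-2}I)^{-1}e_1\ge z^T(W+3r^{-2}I)^{-1}z\ge cr .
\]

Now run the simulator with $Y$ in place of $Y'$, and abort it if it would request more than $p/4$ products. Given $U$ and $Y$, products with $B$ are equivalent to products with $W$. With $v'=(I-Y)^{-1/2}v$ we have $e_1^Tv=z^Tv'$ and $v^TBv=v'^TWv'$. By Lemma~\ref{l:wis}(i), the simulator finishes with $(e_1^Tv)^2/v^TBv>Ck$ with probability at most $0.01$.

Lemma~\ref{l:sim} and the total variation bound before it transfer this to the real run. There $(e_1^Tv)^2/v^TBv\le Ck$ with probability at least $0.95$. So if the constant in $k\le cr$ is small, \eqref{e:gap} shows that, with probability at least $0.9$, \eqref{e:sand} holds and the method fails to halve the gap.

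\emph{Embedding in a given profile.}
Let $R=R(w)$ and $\ell=C_0\log2n$. At least one iteration is always needed, so we may assume $R\ge4\ell^{25}$. Put $\Lambda=\mu R^2/4$, $s=s(\Lambda)$ and $d=d(\Lambda)$. By \eqref{e:R}, $sd\ge wR/2$. Since $d\le n\le w$, this also gives $s\ge R/2$.

Let $n'$ maximize $j\min\{1,\lambda_j/\Lambda\}^2$ over $j\le n$, and put $\theta=\max\{1,\Lambda/\lambda_{n'}\}$. The maximum equals $n'/\theta^2$. Taking $j=s$, and then summing over $j$, gives
\[
s\le n'/\theta^2,\qquad d\le(1+\log n)\,n'/\theta^2\le\ell n'/\theta^2 .
\]
Set
\[
p=\lfloor s/\ell^{12}\rfloor,\qquad k=\lfloor R/(4\ell^{25})\rfloor,\qquad Q=kw,\qquad\sigma=\frac\Lambda{24\theta},\qquad\eta=\frac\mu\sigma .
\]
Then \eqref{e:par} holds with $n'$ in place of $n$, because $Q\le sd/(2\ell^{25})\le n'p/(\theta^2\ell^{12})$. Also $p\ge R/(4\ell^{12})$ and $\theta/\eta=R^2/96$, so $k\le cr$.

Use $\sigma$ times the instance \eqref{e:A} on the first $n'$ coordinates, and add $\frac\mu2x_i^2$ for each remaining coordinate. On the event \eqref{e:sand}, all Hessian eigenvalues are at least $\mu$. The first $p$ are at most $\mu+\Lambda/2\le\lambda_s$. The next $n'-p$ are at most $\mu+2\sigma\le\mu+\lambda_{n'}/12\le\lambda_{n'}$. The rest equal $\mu$. So Assumption~\ref{a:spec} holds.

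A method that succeeds with probability $2/3$ on every admissible quadratic would meet an admissible instance and fail with probability at most $1/3$. We have shown that for $k$ iterations this probability is at least $0.9$. Hence $N(w)\ge k+1>R/(4\ell^{25})$. \qed

\section{Proof of Corollary 4.1}
By Theorem~\ref{t:lower}, it suffices to evaluate \eqref{e:R}.

(a) For $\Lambda<\kappa\mu$ we have $s(\Lambda)=d(\Lambda)=n$. Otherwise $s(\Lambda)=0$.

(b) The range $\Lambda<\kappa\mu$ gives $1+n^2/w$. The range $\Lambda\ge\lambda_1$ gives at least $n\ge n^2/w$. In between, write $\Lambda=\theta\kappa\mu$. The expression in \eqref{e:R} is then
\[
\sqrt{\kappa\theta}+\frac{s^2}w+\frac{s(n-s)}{\theta^2w}.
\]
Up to constants, it is minimized over $\theta\ge1$ by $\theta=\max\{1,(ns/(w\sqrt\kappa))^{2/5}\}$. If this choice has $\Lambda\ge\lambda_1$, then $n^2/w$ is the smaller term in the stated minimum.

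For gradient methods we may assume that $s$ is large. Use the Hessian $\mu I+(\lambda_1/10)W$ on the first $s$ coordinates and $\mu I$ on the rest, with linear term $-z^Tx$, where $W$ and $z$ are as in Lemma~\ref{l:wis} with $p=s$. By (F1) this instance is admissible with high probability. Lemma~\ref{l:wis} with $r=\lfloor s/2\rfloor$ shows, as in \eqref{e:gap}, that halving the gap takes $\Omega(s)$ gradients or $\Omega(s)$ iterations. Either way it takes $\Omega(ns/w)$ iterations.

(c) Write $\Lambda=2\mu(n/j)^a$ with real $j\in[2,n]$; other values of $\Lambda$ do not improve the order. Then $s(\Lambda)$ is of order $j$. Also $d(\Lambda)$ is of order $j$ if $a>1/2$, and of order $j^{2a}n^{1-2a}$ if $a<1/2$. Balancing $(n/j)^{a/2}$ against $s(\Lambda)d(\Lambda)/w$ gives the two exponents. \qed

\end{document}
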